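# A Sharp Limit on the Number of Batches in Renewable Learning for Multiplicative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable estimation is widely held to match the full-data estimator whenever the cumulative sample size $N_b$ tends to infinity, whatever the number $b$ of batches. We show that this is false for multiplicative regression and determine how many batches the method can tolerate. The renewable least product relative error estimator is strongly consistent for every nondegenerate design if $\liminf \log N_b/(b\log b)>1$. The constant 1 cannot be lowered. With batch sizes of order $(b!)^a$, $a<1$, the estimator can diverge with positive probability, both for bounded covariates and for independent and identically distributed observations. It can also diverge with batches of constant size under all the conditions of the original consistency theorem. Every counterexample has an intercept. Finally, we give a tuning-free modification, with the same order of storage, that matches the full-data estimator for every sequence of batch sizes.

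## 1 Introduction

When data arrive in batches and cannot be kept, an estimator has to be updated from the latest batch and a summary of the past. Schifano et al. (2016) developed two such procedures for estimating equations, with guarantees that restrict the number of batches. Luo and Song (2020) introduced renewable estimation for generalized linear models. They stated consistency and asymptotic normality as $N_b\to\infty$, with no such restriction, and their result is still used in this form (Di Caterina et al., 2026). Wang, Zhang and Sun (2022) made the same claim for the least product relative error (LPRE) criterion of Chen et al. (2016). Their proof treats every earlier iterate as consistent, which is not justified when the early batches have fixed sizes.

Related analyses impose further conditions. Luo et al. (2023) obtained error bounds for a renewable lasso that grow exponentially in $b$. Gao et al. (2026) removed this factor with a modified surrogate loss, assuming bounded curvature. Lee, Choi and Chae (2025) analysed Gaussian posterior updating with growing batches, and Lee, Choi, Kim and Chae (2026) allowed small batches after a warm start. Bercu et al. (2020) and de Vilmarest and Wintenberger (2021) treated logistic recursions with truncated curvature. Toulis and Airoldi (2017) and Asi and Duchi (2019) established the stability of implicit updates with prescribed step sizes. These results do not say whether the unmodified renewable estimator needs a restriction on $b$, or what the restriction should be.

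We answer both questions for multiplicative regression. First, we prove that the squared error is at most $b^{(1+o(1))b}/N_b$, without any localization of the iterates. Second, we show that the resulting condition for consistency is sharp, including its constant. The largest number of batches that is safe for all designs is therefore
$$b\sim \log N_b/\log\log N_b .$$
Third, we give a counterexample to Theorems 1 and 2 of Wang, Zhang and Sun (2022) as stated. Fourth, we remove the restriction by computing the estimator along a stable pilot sequence.

Section 2 introduces the model and Section 3 the two estimators. Section 4 states the results, and Section 5 specifies the designs of the counterexamples. Section 6 discusses their scope. The proofs are in the Appendix.

## 2 Model and Notations

The observations follow
$$Y_i=\exp(\beta_t^TX_i)\,\epsilon_i,\qquad X_i\in\mathbb R^p,\quad \epsilon_i>0,$$
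where $\beta_t$ is the true parameter. They arrive in batches $\mathcal D_1,\mathcal D_2,\ldots$ of deterministic sizes $n_1,n_2,\ldots$, and $N_b=n_1+\cdots+n_b$. All limits are taken along one stream, so $n_1$ is fixed. The LPRE loss of batch $b$ is
$$\ell_b(\beta)=\sum_{i\in\mathcal D_b}\{2\cosh(\beta^TX_i-\log Y_i)-2\}.$$
The full-data estimator $\hat\beta_b^*$ minimizes $\ell_1+\cdots+\ell_b$.

Write $\zeta_i=\log\epsilon_i$. The first two derivatives of the $i$th loss, as functions of $u=X_i^T(\beta-\beta_t)$, are
$$g_i(u)=2\sinh(u-\zeta_i),\qquad w_i(u)=2\cosh(u-\zeta_i)\ge2.$$
We also put $\|x\|_A^2=x^TAx$ and
$$G_b=2\sum_{i\le N_b}X_iX_i^T,\qquad S_b=\sum_{i\in\mathcal D_b}g_i(0)X_i .$$

## 3 Methods

### 3.1 Renewable Estimation

Starting from $J_0=0$, the renewable estimator is
$$\tilde\beta_b=\arg\min_\beta\Big\{\ell_b(\beta)+\tfrac12\|\beta-\tilde\beta_{b-1}\|^2_{J_{b-1}}\Big\},\qquad J_b=J_{b-1}+\nabla^2\ell_b(\tilde\beta_b).$$
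It is the exact solution of equation (3.4) of Wang, Zhang and Sun (2022), whose matrix $\tilde{\mathbf Q}_b$ equals $-J_b$. It is equivariant under invertible linear transformations of the covariates.

Let $\theta_b=\tilde\beta_b-\beta_t$. For $i\in\mathcal D_b$, set $u_i=X_i^T\theta_b$, $g_i=g_i(u_i)$ and $w_i=w_i(u_i)$. The estimating equation is
$$J_{b-1}(\theta_{b-1}-\theta_b)=\sum_{i\in\mathcal D_b}g_iX_i, \tag{3.1}$$
and summing over batches gives
$$J_b\theta_b=\sum_{i\le N_b}(w_iu_i-g_i)X_i. \tag{3.2}$$

Equation (3.1) shows where instability comes from. Moving the estimator a distance $L$ requires scores of order $L\|J_{b-1}\|$. For large residuals, the stored curvature $w_i$ is nearly equal to $|g_i|$. One batch can thus multiply $J$ by about $L$, which raises the next fitted values by about $\log L$. Repeating this $b$ times produces the factor $b!$.

### 3.2 Piloted Estimation

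To break this feedback, we let the global lower bound $G_{b-1}$ take the place of $J_{b-1}$ in the proximal step. The true curvature is used only in a separate correction.

**Algorithm 1.** Set $G_0=H_0=0$ and $h_0=0$. When $\mathcal D_b$ arrives:

1. Compute the pilot $\beta_b^\circ=\arg\min_\beta\{\ell_b(\beta)+\frac12\|\beta-\beta^\circ_{b-1}\|^2_{G_{b-1}}\}$.
2. Update $G_b$, and put
$$H_b=H_{b-1}+\nabla^2\ell_b(\beta_b^\circ),\qquad h_b=h_{b-1}+\nabla^2\ell_b(\beta_b^\circ)\beta_b^\circ-\nabla\ell_b(\beta_b^\circ).$$
3. Report $\check\beta_b=H_b^{-1}h_b$ and discard $\mathcal D_b$.

The algorithm stores $O(p^2)$ numbers. Steps 2 and 3 are the running one-step correction of the cumulatively updated estimator of Schifano et al. (2016). The new ingredient is the pilot.

## 4 Theoretical Properties

The covariates may be fixed or random, and they may be dependent. We use the following conditions.

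**(B.1)** The errors are independent and identically distributed (i.i.d.) and independent of the covariates. They satisfy $E(\epsilon-\epsilon^{-1})=0$ and $\sigma^2=E(\epsilon-\epsilon^{-1})^2\in(0,\infty)$. We write $\mu=E(\epsilon+\epsilon^{-1})$.

**(B.2)** Almost surely, the eigenvalues of $G_b/N_b$, $b\ge1$, are bounded away from zero and infinity.

**(B.3)** Almost surely, $\max_{i\le N_b}\|X_i\|=O(N_b^{1/2-\gamma})$ for some $\gamma\in(0,1/2]$.

For i.i.d. covariates, (B.2) and (B.3) hold if a moment of order greater than two is finite and the first batch has full rank. A rank-deficient first batch can be merged with its successors. Under (B.1)–(B.3), Lemma 1 in the Appendix gives
$$(G_b/2)^{1/2}(\hat\beta_b^*-\beta_t)\xrightarrow{d}N(0,\sigma^2\mu^{-2}I). \tag{4.1}$$

We begin with the sufficient condition. Let $a_*=\liminf_b\log N_b/(b\log b)$.

**Theorem 1.** *Under (B.1) and (B.2), almost surely*
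$$\|\tilde\beta_b-\beta_t\|^2\le b^{(1+o(1))b}/N_b .$$
*In particular, $\tilde\beta_b$ is strongly consistent if $a_*>1$. If (B.3) also holds and $a_*>1/(2\gamma)$, then $\sqrt{N_b}(\tilde\beta_b-\hat\beta_b^*)\xrightarrow{P}0$.*

For bounded covariates $\gamma=1/2$, so $a_*>1$ already gives equivalence with the full-data estimator. The next theorem shows that the same threshold is necessary for them.

**Theorem 2.** *Let $\log\epsilon\sim N(0,1)$ and $0\le a<1$. Let $n_b=6m_b$ with integers $m_1\ge2$ and $1\le m_b/m_{b-1}\le Cb^a$. There is a fixed periodic design with an intercept, $p=6$ and 18 support points for which*
$$P\Big\{\liminf_b\|\tilde\beta_b-\beta_t\|/(b\log b)>0\Big\}>0. \tag{4.2}$$

Wang, Zhang and Sun (2022) assume an intercept and i.i.d. batches, together with three conditions. Their (C.1) places $\beta_t$ inside a compact set. Their (C.2) asks for a positive-definite score covariance and expected Hessian near $\beta_t$, up to their sign convention. Their (C.3) is a second-moment bound that is uniform on the compact set. These assumptions do not prevent divergence.

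**Theorem 3.** *Let $\log\epsilon$ have any bounded, symmetric, nondegenerate law, and let $m\ge1$. There is a stream of i.i.d. batches of size $6m$, with an intercept and finitely many covariate values, that satisfies (B.1)–(B.3) and (C.1)–(C.3) and for which (4.2) holds.*

The covariates within a batch are dependent in Theorem 3. Divergence also occurs when the individual observations are i.i.d.

**Theorem 4.** *Let $\log\epsilon\sim N(0,1)$, $0<a<1$ and $2<\alpha<\infty$. There is a law for $Z$, with $E|Z|^\alpha<\infty$, that has the following property. Suppose that the $X_i=(1,Z_i)^T$ are i.i.d., that $n_1\ge4$, and that either*

*(i) $n_b/n_{b-1}\to1$, or*

*(ii) $n_b/n_{b-1}\to\infty$ and $n_b/n_{b-1}\le(\log N_{b-1})^a$ for large $b$.*

*Then, with positive probability, the renewable estimate of the intercept exceeds a positive multiple of $\log N_b$ for all large $b$.*

Case (i) includes constant and polynomially growing batch sizes. Case (ii) reaches the threshold of Theorem 1.

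**Corollary.** *Let $n_b=12\lceil(b!)^a\rceil$. If $a>1$, then $\tilde\beta_b$ is strongly consistent under (B.1) and (B.2). If $0\le a<1$, it diverges with positive probability for some bounded design. It also does so for some i.i.d. design with any prescribed number of finite moments.*

The full-data estimator satisfies (4.1) in all these examples. So does the piloted estimator.

**Theorem 5.** *Under (B.1)–(B.3), $\sqrt{N_b}(\check\beta_b-\hat\beta_b^*)\xrightarrow{P}0$ for every sequence of batch sizes.*

## 5 Designs of the Counterexamples

Let $f_0,f_1,f_2$ be the standard basis of $\mathbb R^3$, with indices taken modulo 3, and let $\Pi f_k=f_{k+1}$. For $0<\eta<\delta$, to be chosen in the Appendix, put
$$a_0=(1,\,1-\delta,\,1-\delta-\delta^2)^T,\quad a_1=(1,\,1-\eta,\,1)^T,\quad a_2=(1,\,1-\eta,\,2+\delta+\delta^2)^T.$$
A batch of *type $k$* contains equally many replicates of the six covariate vectors
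$$X=(f_{k-j},\ s\,\Pi^ka_j),\qquad j=0,1,2,\quad s=\pm1 .$$
The first three coordinates are group indicators and sum to one. A linear transformation turns them into an intercept and two dummy variables.

**Case 1** (Theorem 2). Batch $b$ has type $b$ modulo 3 and $m_b$ replicates.

**Case 2** (Theorem 3). Each batch independently has type $0$, $1$, $2$ or $*$, with probability $1/4$ each, and has $m$ replicates. Type $*$ is type 0 with every $a_j$ replaced by $\kappa a_j$, for a small $\kappa\in(0,1/6)$.

**Case 3** (Theorem 4). Choose $a'\in(a,1)$ and $\kappa>0$ with $a'+\kappa<1$ and $\alpha\kappa<a'$. Let $P(Z=0)=1/2$ and
$$P(Z=M_j)=q_j\propto(j!)^{-a'},\qquad M_j=(j!)^\kappa,\qquad j\ge1 .$$
We call $j$ the *level* of an observation with $Z=M_j$.

## 6 Concluding Remarks

A guarantee for the renewable LPRE estimator that covers all designs can allow only about $\log N_b/\log\log N_b$ batches. Beyond that, a finite initial stretch of data can start a divergence that no amount of later data corrects. A pilot with fixed curvature weights removes the restriction.

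The failure probabilities obtained here are positive but extremely small. They refute consistency and make the mean absolute error tend to infinity. They do not contradict favourable simulations, nor results in which $n_1\to\infty$.

Three questions remain. First, the boundary value $a=1$ of the Corollary is not decided. Second, Case 2 has dependent covariates within batches, while Case 3 has no exponential moments and so violates (C.3). We do not know whether divergence is possible with i.i.d. observations, an intercept and (C.3) all at once. Third, it would be useful to find the corresponding threshold for other losses with unbounded curvature.

## Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. In Lemma 1 and the proofs of Theorems 1 and 5, we condition on the covariates.

**Lemma 1.** *Assume (B.1)–(B.3). Then (4.1) holds. Moreover, let $\|\vartheta_k\|=O(N_k^{-1/2}\log^2N_k)$ almost surely, and evaluate $g_i$ and $w_i$ at $u_i=X_i^T\vartheta_k$ for $i\in\mathcal D_k$. Then*
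$$\Big(\sum_{i\le N_b}w_iX_iX_i^T\Big)^{-1}\sum_{i\le N_b}(w_iu_i-g_i)X_i=\hat\beta_b^*-\beta_t+o_P(N_b^{-1/2}).$$

**Proof.** Since $\sum_{i\le N_b}\|X_i\|^4=o(N_b^2)$, Chebyshev's inequality gives
$$\sum_{i\le N_b}w_i(0)X_iX_i^T=\mu G_b/2+o_P(N_b).$$
The Hessian of the full loss dominates $G_b$ everywhere, and $\sum_{k\le b}S_k=O_P(N_b^{1/2})$. Hence $\hat\beta_b^*-\beta_t=O_P(N_b^{-1/2})$, and $\max_i|X_i^T(\hat\beta_b^*-\beta_t)|=o_P(1)$. Because $|\log\{w_i(u)/w_i(0)\}|\le|u|$, the score equation yields
$$\hat\beta_b^*-\beta_t=-(\mu G_b/2)^{-1}\sum_{k\le b}S_k+o_P(N_b^{-1/2}).$$
The Lindeberg theorem now gives (4.1).

For $i\in\mathcal D_k$ we have $u_i=O(N_k^{-\gamma/2})$. Apart from finitely many terms,
$$|w_i-w_i(0)|\le Cw_i(0)|u_i|,\qquad |w_iu_i-g_i+g_i(0)|\le Cw_i(0)u_i^2 .$$
Put $R_b(r)=\sum_{k\le b}N_k^{-r}\sum_{i\in\mathcal D_k}w_i(0)\|X_i\|^2$. The resulting errors in the matrix and in the vector are $O\{R_b(\gamma/2)\}$ and $O\{R_b((1+\gamma)/2)\}$. Since $\operatorname{tr}G_k\asymp N_k$, comparison with an integral gives $ER_b(r)=O(N_b^{1-r})$ for $r<1$. The two errors are thus $o_P(N_b)$ and $o_P(N_b^{1/2})$. ∎

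**Proof of Theorem 1.** Let $\bar w_i=\int_0^1w_i(su_i)\,ds\ge2$, so that $g_i=g_i(0)+\bar w_iu_i$. With $A_b=J_{b-1}+\sum_{i\in\mathcal D_b}\bar w_iX_iX_i^T$, equation (3.1) becomes
$$A_b\theta_b=J_{b-1}\theta_{b-1}-S_b. \tag{A.1}$$
Put $U_b=\|\theta_b\|^2_{A_b}$ and $V_b=\|\theta_b\|^2_{J_b}$. The matrix $A_b$ dominates both $J_{b-1}$ and $G_b$, so
$$\sqrt{U_b}\le\sqrt{V_{b-1}}+\|S_b\|_{G_b^{-1}} .$$
The last term has second moment at most $p\sigma^2/2$. By the Borel–Cantelli lemma, it is at most $b$ for all large $b$.

Next, $\bar w_i\ge w_i\int_0^1e^{-s|u_i|}ds\ge w_i/(1+|u_i|)$. Therefore
$$V_b\le\Big(1+\max_{i\in\mathcal D_b}|u_i|\Big)U_b. \tag{A.2}$$
Also,
$$U_b\ge\bar w_iu_i^2=4u_i\sinh(u_i/2)\cosh(u_i/2-\zeta_i)\ge4u_i\sinh(u_i/2),$$
which implies $|u_i|\le2\log(e+U_b)$. So $\Lambda_b=\log(e+b^2+V_b)$ eventually satisfies
$$\Lambda_b\le\Lambda_{b-1}+\log\Lambda_{b-1}+C.$$
This gives first $\Lambda_b=O(b^2)$, then $\Lambda_b=O(b\log b)$, and finally $\Lambda_b\le(1+o(1))b\log b$. The bound follows from $V_b\ge cN_b\|\theta_b\|^2$.

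Now assume (B.3) and $a_*>1/(2\gamma)$. The bound just proved gives $\max_{i\in\mathcal D_b}|u_i|\le N_b^{-c}$ for large $b$, and this is summable. By (A.2),
$$\sqrt{V_b}\le(1+N_b^{-c})(\sqrt{V_{b-1}}+b),$$
so $\sqrt{V_b}=O(b^2)=O(\log^2N_b)$. Apply Lemma 1 to (3.2). ∎

The counterexamples use a perturbed one-dimensional version of the recursion.

**Lemma 2.** *Suppose that $W_k>0$, $x_k\ge0$, $\nu_k\ge0$ and*
$$W_{k-1}x_k=\nu_ke^{v_k},\qquad v_k=v_{k-1}-x_k+r_k,\qquad W_k=W_{k-1}(1+x_k)e^{r_k'},$$
*where $\sum_k(|r_k|+|r_k'|)\le1$. Put $T_k=W_ke^{-v_k}$. Then $x_k\le3\nu_k/T_{k-1}$ and, with absolute constants,*
$$T_n\asymp T_0+\sum_{k\le n}\nu_k,\qquad \log\frac{T_n}{T_0}=\sum_{k\le n}\{x_k+\log(1+x_k)\}+O(1),$$
$$\log\frac{W_n}{W_0}=\frac12\log\frac{T_n}{T_0}-\frac12\sum_{k\le n}\{x_k-\log(1+x_k)\}+O(1).$$

**Proof.** We have $x_ke^{x_k}=\nu_ke^{r_k}/T_{k-1}$ and $T_k=T_{k-1}(1+x_k)e^{x_k+r_k'-r_k}$. The number $(1+x)e^x-1$ lies between $xe^x$ and $2xe^x$. Hence $T_ke^{r_k-r_k'}$ lies between $T_{k-1}+\nu_ke^{r_k}$ and $T_{k-1}+2\nu_ke^{r_k}$. Iterating gives the order of $T_n$. The two identities follow by taking logarithms and summing. ∎

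**Geometry of Cases 1 and 2.** The loss is even, so we may replace $(X,\zeta)$ by $(sX,s\zeta)$. Let $B_k$ be the invertible $6\times6$ matrix whose row $js$ is $(sf_{k-j},\Pi^ka_j)$. By cyclic symmetry, $F=B_kB_{k+1}^{-1}$ does not depend on $k$. For $\theta^k=(0,f_k)$ we have
$$B_k\theta^k=\mathbf 1,\qquad F\mathbf 1=B_k\theta^{k+1}=\mathbf 1-d,\qquad d=(\delta,\delta,\eta,\eta,\eta,\eta)^T.$$
Define $\mathsf T=F^T\operatorname{diag}(d)$. For $r\ge1$, let $\mathcal C(r)$ be the open cone of positive vectors $\omega$ such that
$$(2r)^{-1}<\omega_{0+}/\omega_{0-}<2r,\qquad \max_i\omega_i<(4r/\delta)\min_i\omega_i .$$

Given $K\ge1$, take $\delta=1/(4K^2+2)$, and consider first $\eta=0$. Direct calculation gives
$$a_0=\Pi\{\delta a_0+(1-3\delta)a_1+\delta a_2\}.$$
With $P=\omega_{0+}+\omega_{0-}$ and $D=\omega_{0+}-\omega_{0-}$, we have $B_{k+1}^T\mathsf T\omega=\delta(Df_k,\,P\,\Pi^ka_0)$. Hence
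$$(\mathsf T\omega)_{0\pm}=(\mathsf T\omega)_{2\pm}=\delta^2P/2,\qquad(\mathsf T\omega)_{1\pm}=\delta\{(1-3\delta)P\pm D\}/2 .$$
On the closure of $\mathcal C(K^2)$ we have $|D|\le(1-4\delta)P$, so all these entries lie in $[\delta^2P/2,\delta P]$. Thus $\mathsf T$ maps the unit vectors of that closure into a compact subset of $\mathcal C(1)$. The same remains true for small $\eta>0$, and we fix such an $\eta$.

In *phase $k$* we describe the state $(\theta,J)$ by $\mathbf u=B_k\theta$ and $\mathsf M=B_k^{-T}JB_k^{-1}$. In a batch with $m$ replicates, row $i$ has total score and total curvature
$$m(e^{u-z_i}-e^{-u+z_i'}),\qquad m(e^{u-z_i}+e^{-u+z_i'})$$
at fitted value $u$. Here $e^{-z_i}$ and $e^{z_i'}$ are the averages of $e^{-s\zeta}$ and $e^{s\zeta}$ over the replicates.

**Lemma 3.** *There are constants $\varepsilon,C,L^*$, depending only on $K$ and $\eta$, with the following property. Let a batch of type $k+1$ with $m$ replicates arrive in phase $k$. Suppose that $L\ge L^*$, $\omega\in\mathcal C(K^2)$ and $\|\mathsf M-\operatorname{diag}\omega\|\le\varepsilon\|\omega\|$. Suppose also that*
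$$\|\mathbf u-L\mathbf 1\|_\infty,\quad|\log(\|\omega\|/m)-L|,\quad|z_i|,\quad|z_i'|$$
*are all at most $\varepsilon L$. Then the curvatures $\omega'$ of the new batch and the new state $(\mathbf u',\mathsf M')$, in phase $k+1$, satisfy*
$$\omega'\in\mathcal C(1),\qquad\|\omega'\|\asymp L\|\omega\|,\qquad\|\mathsf M'-\operatorname{diag}\omega'\|\le C\|\omega'\|/L,$$
$$|u_i'-z_i-\log(\omega_i'/m)|\le1/2 .$$

**Proof.** By (3.1), the vector of row scores equals $F^T\mathsf M(\mathbf u-F\mathbf u')$. On the cube $\|\mathbf u'-L\mathbf 1\|_\infty\le3\varepsilon L$, this expression is
$$L\{\mathsf T\omega+O(\varepsilon\|\omega\|)\}.$$
For small $\varepsilon$, its direction lies in a fixed compact subset of $\mathcal C(1)$, and its entries are of order $L\|\omega\|$.

Evaluate the expression at a point of the cube and solve the six scalar score equations. The solutions are $\log(L\|\omega\|/m)+z_i+O(1)$, so they lie in the cube for large $L$. Brouwer's theorem gives a fixed point. By strict convexity, it is the renewable update.

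On the cube, score and curvature both equal $me^{u_i'-z_i}$ up to a factor $1+O(e^{-L})$. Finally, $\mathsf M'=F^T\mathsf MF+\operatorname{diag}\omega'$. All the claims follow. ∎

**Proof of Theorem 2.** Take $K=1$ and a large $L_1$. In each row of the first batch, choose the errors so that the residuals at $\theta=L_1\theta^1$ are $L_1$, $-L_1$ and otherwise zero. The score then vanishes at this point. Moreover, $\mathsf M$ is a multiple of the identity with entries of order $e^{L_1}$. The hypotheses of Lemma 3 on the state hold for these errors and on a neighbourhood of them, which has positive probability.

By Markov's inequality and $e^{-z_i}e^{z_i'}\ge1$, each of $|z_i|$ and $|z_i'|$ exceeds $x$ with probability at most $2e^{1/2-x}$. So, with probability at least $1/2$, all of them are at most $\varepsilon(L_1+b-2)/2$ in every batch $b\ge2$.

On these two events, let $\omega_b$ be the curvature vector of batch $b$, and put $L_b=\log(\|\omega_b\|/m_b)$ for $b\ge2$. If $L_{b-1}\ge L_1+b-2$, Lemma 3 applies with $L=L_{b-1}$ and gives
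$$L_b\ge L_{b-1}+\log L_{b-1}-a\log b-C\ge L_{b-1}+(1-a)\log L_{b-1}-C .$$
Its conclusions supply the hypotheses for the next batch. Hence $L_b\ge(1-a-o(1))b\log b$. Since $\|\theta_b\|\ge cL_b$, (4.2) follows. ∎

**Proof of Theorem 3.** Covariates and errors are bounded, every batch has full rank, and the errors are symmetric and nondegenerate. This gives all the stated conditions. Let $E>0$ be the largest point in the support of $\zeta$. The constant $K$ is fixed below and depends only on $E$.

Call a state in phase $k$ *ready* if, for some $\omega\in\mathcal C(1)$ and $L=\log(\|\omega\|/m)$,
$$\|\mathsf M-\operatorname{diag}\omega\|<L^{-3/4}\|\omega\|,\qquad|u_i-\log(\omega_i/m)|<E+1\quad\text{for all } i.$$

*Step 1: waiting for the next type.* Start from a ready state with large $L$, and let at most $\sqrt L$ batches of types $k$, $k-1$ and $*$ arrive. Suppose inductively that $L-\log^2L\le u_i\le L+E+2$. Then $\theta=L\theta^k+O(\log^2L)$. The fitted values of types $k-1$ and $*$ are therefore at most $(1-\eta/2)L$ in absolute value.

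By convexity, a batch moves $\theta$ by at most the norm of its score at the old $\theta$, divided by $\lambda_{\min}(J)\ge cme^L$. The move is thus $O(1)$ for type $k$ and $O(e^{-\eta L/2})$ for the other two types.

Write $\mathsf M=\operatorname{diag}\mathbf W+\mathsf R$, where $\mathbf W$ is $\omega$ plus the curvatures of the new type $k$ batches. Then $\|\mathsf R\|\le2L^{-3/4}\|\omega\|$. By (3.1), each pair $(u_i,W_i)$ obeys the recursion of Lemma 2 with perturbations $O(L^{-3/4})$ per batch. Their total is less than 1. We have $\nu\in[me^{-E},2me^E]$ for type $k$, and $\nu=0$ otherwise. Also $|\log(T_0/m)|\le E+1$.

After $n$ batches of type $k$, Lemma 2 gives $T\asymp m(n+1)$ and $\sum x^2\le C$, with constants depending only on $E$. Hence
$$K^{-1}\le W_i/(\omega_i\sqrt{n+1})\le K$$
for some $K=K(E)$. Each $u_i$ has risen by at most 1 and fallen by $O(\log L)$, which closes the induction. In addition, $\mathbf W\in\mathcal C(K^2)$.

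*Step 2: divergence from a ready state.* If type $k+1$ now arrives, Lemma 3 applies with $\mathbf W$ in place of $\omega$. It produces a ready state in phase $k+1$, with $L$ increased by at least $\log L-C$. Starting from a large $L_0$, every waiting time is short enough with probability at least
$$1-\sum_{h\ge0}(3/4)^{\lfloor\sqrt{L_0+h}\rfloor}>0 .$$
The number of phase changes by batch $b$ is asymptotic to $b/4$. So $L\ge cb\log b$ eventually on this event. None of the constants used so far depends on $\kappa$.

*Step 3: reaching a ready state.* Choose $\kappa$ so that $E/\kappa$ is large, and choose $n$ with $|\log(2n\kappa^2)-E/\kappa|<1$. Let the first $n$ batches have type $*$, with errors $\zeta=sE$. All their residuals vanish at $\theta=(E/\kappa)\theta^0$, so this is the estimate. The accumulated matrix is
$$J=J^\circ+\operatorname{diag}\{4nm(1-\kappa^2)I_3,\,0\},\qquad J^\circ=2nm\kappa^2B_0^TB_0 ,$$
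and the state $(\theta,J^\circ)$ is ready.

Now feed in the types $1,2,0,1,\ldots$ in order, again with $\zeta=sE$. Each batch loss is invariant under a change of sign of the first three coordinates of $\theta$. Those coordinates therefore stay zero, and all Hessians stay block diagonal. The recursions started from $J$ and from $J^\circ$ thus produce the same estimates.

By Lemma 3, the second recursion passes through ready states with $\|\omega\|\to\infty$. The fixed difference $J-J^\circ$ is eventually negligible, so the first recursion is also ready after finitely many batches. Readiness is an open condition, the update is continuous in the errors, and $\pm E$ lie in their support. A ready state with large $L$ is therefore reached with positive probability. ∎

**Proof of Theorem 4.** Fix a large $b_0$, and choose $j_0$ with $j_0^{-1}<q_{j_0}N_{b_0}\le1$. Constants do not depend on $b_0$. Terms $o(1)$ refer to $b_0\to\infty$, uniformly over later times. Choose $\delta>0$ with $2\delta<\min\{1,(1-a'-\kappa)/a'\}$, and put $\varepsilon=\min(\delta,\kappa/4)$.

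At any time, let $N$ be the sample size, $t=\log N$, and $j$ the highest level seen so far. A *record* is a batch that raises $j$. A *cycle* runs from the start of one record to the start of the next. Put $\lambda_i=Z_i/M_j$. An observation is *top* if $\lambda_i=1$ and *low* otherwise. Low observations have $\lambda_i\le j^{-\kappa}$.

Let $v$ and $v^*$ be the values of $X^T\theta$ at $Z=0$ and $Z=M_j$. Thus $v$ is the error in the intercept. In these coordinates the entries of $J$ are
$$W=\sum w_i(1-\lambda_i)^2,\qquad R=\sum w_i\lambda_i(1-\lambda_i),\qquad W^*=\sum w_i\lambda_i^2 .$$
Define $T=We^{-v}$, $T^*=W^*e^{-v^*}$ and $\Gamma=\log W^*-v-t$.

*Step 1: the starting state.* Let $t_0=\log N_{b_0}$, and consider the line with $v=2t_0+\log j_0$ and $v^*=3t_0$. In the first batch, place two observations at $Z=0$ with residuals $\pm(3t_0+\log j_0)$ from this line. Place two more at $Z=M_{j_0}$ with residuals $\pm3t_0$. Put all other observations up to batch $b_0$ at $Z=0$ and on the line.

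Every batch score vanishes on the line, so the estimator stays there. At time $b_0$,
$$R=0,\qquad T\asymp N,\qquad T^*\asymp1,\qquad W^*\asymp N^3,\qquad W^*/W\asymp1/j_0 .$$
By continuity in the errors, these relations hold with positive probability.

*Step 2: the later data.* With probability $1-o(1)$, the data after batch $b_0$ satisfy the following at all times.

- **(E1)** $j^{-C}\le q_jN\le j^C$, and a record raises $j$ by at most $C$. Every cycle contains at least $N/j^C$ observations. In case (i), $q_jN\le C\log j$ at the end of a record.
- **(E2)** At most $j^{1-c}$ of the levels in $(j_0,j]$ are never the highest level at the end of a batch.
- **(E3)** The top observations number at most $C(\log j+q_jN)$ and have $|\zeta_i|\le C\sqrt{\log j}$. At most $j^C$ observations have $\lambda_i\ge1/t$. All observations have $|\zeta_i|\le C\sqrt t$.
- **(E4)** The partial sums of $1/\epsilon_i$, $1\{Z_i=0\}/\epsilon_i$ and $Z_i/\epsilon_i$ are within $N^{3/4}$ of their means.

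To see this, let $\tau_l$ be the index of the first later observation of level $l>j_0$. Its waiting time is geometric. Outside events whose probabilities are summable in $l$, we have $l^{-2}\le q_l\tau_l\le4\log l$ and $|\tau_l-\tau_{l'}|\ge l^{-C}\tau_l$ for all $l'>l$. Together with (i) or (ii), these bounds give (E1).

The probability that a higher level appears before the end of the batch containing $\tau_l$ is at most $l^{a-a'+o(1)}$. Markov's inequality along dyadic values of $j$ then gives (E2). Property (E3) follows from binomial and normal tail bounds. Property (E4) follows from Kolmogorov's inequality along dyadic values of $N$.

By (E1), $t=a'\log j!+O(\log j)$, and $t$ changes by $O(\log j)$ within a cycle. We prove by induction that, at the start of every cycle,
$$\frac{W^*}W\le j^{-\kappa/2},\qquad R\le\frac{CW^*}t,\qquad\frac1j\le T^*\le j^C,\qquad\frac N{j^C}\le T\le CN, \tag{A.3}$$
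$$\Gamma\ge-Ctj^{-c},\qquad\log W^*\ge(1+2\delta)t. \tag{A.4}$$
Since $\Gamma=\log(W^*/W)+\log(T/N)\le0$, these bounds imply $v\ge2\delta t$ and $v^*-v=t+o(t)$.

Fix a cycle, and let $\Omega$ be the value of $W^*$ at its start. Consider updates that lie in the region
$$\delta t\le v\le\log\Omega-(1-\varepsilon)t,\qquad0\le v^*-v\le2t. \tag{A.5}$$
There $g_i=w_i\{1+O(N^{-\delta})\}$. By (E3), (E4) and $M_j\ge N^\kappa$, the low observations of the whole cycle satisfy
$$\sum_{\rm low}w_i\lambda_i\le\Omega N^{-\kappa/2}. \tag{A.6}$$
For each batch, put $\nu=e^{-v}\sum_{\rm low}w_i$, using the updated value of $v$. Over consecutive batches containing $n$ observations, (E3) and (E4) give
$$n/2-2N^{3/4}\le\sum\nu\le Cn+CN^{3/4}. \tag{A.7}$$

*Step 3: the record.* Let the record multiply $M_j$ by $\rho\in[j^\kappa,j^C]$. Primes denote the new coordinates, to which "top" and "low" now refer. The fitted values at $0$ and at the old top decrease by
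$$d_0=v-v',\qquad d_1=v^*-v'-(v^{*\prime}-v')/\rho .$$
With $g^*=\sum_{\rm top}g_i$, equation (3.1) reads
$$Rd_0+W^*d_1=\rho g^*+\rho\sum_{\rm low}g_i\lambda_i',\qquad(W+R)d_0+(R+W^*)d_1=g^*+\sum_{\rm low}g_i .$$

Consider the box in which $v'$ and $v^{*\prime}$ are within $\varepsilon t/3$ of $v$ and $v^*$. On it, (A.5) holds and $t/2\le d_1\le2t$. The first equation gives $g^*=(1+o(1))W^*d_1/\rho$. The second becomes
$$v'=v+y-x,\qquad y\asymp tW^*/W=o(t),\qquad x=(1+o(1))\nu e^{v'}/W .$$
Evaluate $y$, $\nu$, the factor $1+o(1)$ and the required value of $g^*$ at a point of the box, and solve for $(v',v^{*\prime})$. We obtain $v^{*\prime}=v^*+O(\log j)$. Also $xe^x\le j^Ce^y$, so $0\le x\le y+C\log j$. The solution lies in the box, and by Brouwer's theorem so does the actual update.

It follows that
$$W^{*\prime}\asymp W^*t/\rho\asymp Wy/\rho,\qquad R'\le2W^*/\rho\le CW^{*\prime}/t,\qquad W'=(1+o(1))W(1+x), \tag{A.8}$$
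and that $j^{-o(1)}\le T^{*\prime}\le j^C$. For the pair $(v,W)$, the record is therefore an upward jump of $v$ by $y$, followed by one step of Lemma 2.

*Step 4: the rest of the cycle.* In a batch that is not a record, the decreases $d_0$ of $v$ and $d_1$ of $v^*$ satisfy
$$Wd_0+Rd_1=\sum g_i(1-\lambda_i),\qquad Rd_0+W^*d_1=\sum g_i\lambda_i .$$
Put $x=\sum g_i(1-\lambda_i)/W$ and $x^*=\sum_{\rm top}g_i/W^*$. While (A.5) holds, (A.6) and (A.8) give $R/W\le j^{-\kappa}$ and $R/W^*\le C/t$. Both $(v,W)$ and $(v^*,W^*)$ then obey the recursion of Lemma 2, with total perturbation at most
$$C\Big(t^{-1}\sum x+j^{-\kappa}\sum x^*\Big)+o(1).$$

As long as this total is at most 1, Lemma 2, (A.7) and (E3) give
$$\sum x\le y+C\log j=o(t),\qquad\sum x^*\le C\log j .$$
The total perturbation is then in fact $o(1)$. Moreover, $v$ and $v^*$ stay within $o(t)$ of their values at the start of the cycle, so (A.5) holds with room to spare. To apply this argument to each successive batch, multiply its loss by a factor increasing continuously from 0 to 1. The update moves continuously, so neither bound can fail for a first time.

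This proves the bounds on $R$ and $T^*$ in (A.3) for the next cycle. The lower bound on $T$ follows from (E1) and (A.7). A cycle replaces $T$ by at most $C(T+N)$, and by (E1) a bounded number of cycles multiplies $N$ by at least $j$. Hence $T\le CN$, with a constant that does not accumulate.

*Step 5: the ratio $W^*/W$.* The jump divides $T$ by $e^y$. By the end of the cycle, $T$ is again at least $N/j^C$. Lemma 2 therefore gives $2\sum x\ge y-C\log j$, and $W$ has grown by a factor of at least
$$c\Big(1+\sum x\Big)\ge y/(C\log j).$$
By (A.8), this makes $W^{*\prime}/W\le C\log j/\rho$. It remains to account for the growth of $W^*$ after the record.

In case (ii), the cycle has $B=o(\log j)$ batches. So $W^*$ grows by a factor of at most $C(1+\sum x^*/B)^B=j^{o(1)}$.

In case (i), let $N^-$ be the sample size at the end of the record. By Lemma 2, (E1) and (E3), $W^*$ grows by a factor of at most $j^{o(1)}(N/N^-)^{1/2}$. If $N\le4N^-$, this is $j^{o(1)}$. Otherwise, the factor $y/(C\log j)$ above has already been gained by the end of the first batch that passes $2N^-$. From then on, $T$ is comparable to the current sample size. Each later $x$ is thus $o(1)$, because $n_b/N_b\to0$. By Lemma 2, $W$ gains a further factor of at least $j^{-o(1)}(N/N^-)^{1/2}$.

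In both cases, $W^*/W\le j^{o(1)}/\rho\le j^{-\kappa/2}$ at the end of the cycle. Steps 4 and 5 also apply between batch $b_0$ and the first record, starting from the state of Step 1 with $y=0$. This starts the induction.

*Step 6: growth.* A cycle that reaches level $l$ raises $\log W^*$ by at least $\log t-\log\rho-C$, which exceeds $\log l-\log\rho+2$. It raises $v$ by at most $y+1$. Consider any run of cycles leading from level $j'$ to level $j$. By (E1) and (E2), it raises $\log W^*-t$ by at least
$$(1-\kappa-a')\log(j!/j'!)-Ctj^{-c}. \tag{A.9}$$
With Step 1 and the choice of $\delta$, this proves the second bound in (A.4).

The same lower bound (A.9) applies to the increase of $\Gamma$, provided that we subtract $y$ for each cycle with $y>1$. Now $y\le Cte^\Gamma N/T$, so $y>1$ only if the cycle starts with $\Gamma>-C\log j$. In every cycle, $y\le Ctj^{-\kappa/2}$. Apply (A.9) from the start of the last cycle with $y>1$, or from batch $b_0$ if there is none. This gives the first bound in (A.4) and completes the induction.

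Thus (A.5) holds at all later times with positive probability, and on that event $v\ge\delta\log N$. ∎

**Proof of Theorem 5.** Put $\vartheta_b=\beta_b^\circ-\beta_t$. As in (A.1),
$$A_b^\circ\vartheta_b=G_{b-1}\vartheta_{b-1}-S_b$$
for a matrix $A_b^\circ$ that dominates $G_b$. Hence
$$V_b^\circ:=\|\vartheta_b\|^2_{G_b}\le\|G_{b-1}\vartheta_{b-1}-S_b\|^2_{G_b^{-1}} .$$
We now use the log-determinant argument familiar from recursive least squares (Lai and Wei, 1982). Conditioning on the earlier batches gives
$$E(V_b^\circ\mid\mathcal D_1,\ldots,\mathcal D_{b-1})\le V_{b-1}^\circ+c_b,\qquad c_b=\tfrac12\sigma^2\operatorname{tr}\{G_b^{-1}(G_b-G_{b-1})\}.$$
For $b\ge2$, the trace is at most $\log\det G_b-\log\det G_{b-1}$. So $\sum_{k\le b}c_k=O(\log N_b)$.

For each $l$, the process $V_b^\circ+\sum_{k>b,\,N_k\le2^l}c_k$ is a nonnegative supermartingale while $N_b\le2^l$. The maximal inequality yields
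$$P\Big(\max_{N_b\le2^l}V_b^\circ\ge l^3\Big)\le Cl^{-2}.$$
By the Borel–Cantelli lemma, $\|\vartheta_b\|=O(N_b^{-1/2}\log^{3/2}N_b)$ almost surely. Finally, $\check\beta_b-\beta_t$ is the left-hand side of the expansion in Lemma 1. ∎
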